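\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\rk}{\operatorname{rk}}

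\begin{document}

\title{A rank criterion for minimal-time trajectories with finitely many arcs, and linear control systems on homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider real analytic control-affine systems, in any dimension, whose control range is a polytope. Suppose that the forms $(X,Y)\mapsto\langle\lambda,[X,Y]\rangle$ have rank at most two on the zero-time ideal. We prove that every trajectory of duration $T$ in a fixed compact set can be replaced by one with the same endpoints, the same duration and $O(1+T)$ bang and singular arcs. The result holds without compactness for every linear control system with polytope range on a homogeneous space of a Lie group of dimension at most three, or of an almost abelian group of any dimension. For nonnilpotent almost abelian groups, when the group and the drift have real spectrum, we obtain a Feldbaum theorem: the bound depends neither on $T$ nor on the coefficients. Finally, rank two is optimal. From any Lie algebra of analytic vector fields of larger rank we build a time-varying system for which the conclusion fails.
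\end{abstract}

\section{Introduction}

The Pontryagin maximum principle lists the candidates for a minimal-time trajectory, but it does not say how many pieces they have. For controllable single-input linear systems on $\R^n$ with real eigenvalues, Feldbaum's theorem gives a bound that is independent of the endpoints \cite{PBGM}. For nonlinear systems there may be no bound. In Fuller's problem the optimal control switches infinitely often in finite time, a behavior known as chattering \cite{ZB}.

A linear control system (LCS) on a Lie group has invariant control fields and a drift that generates automorphisms \cite{AT}. Together with their projections to homogeneous spaces, these systems model the transitive control-affine systems whose fields are complete and generate a finite-dimensional Lie algebra \cite{Jouan}. Ayala, Da Silva and Torreblanca \cite{ADT} solved the minimal-time problem for an LCS on a cylinder, a homogeneous space of the solvable group of dimension two, and found that one switch suffices. Related low-dimensional problems appear in \cite{AJTZ,OM}, and \cite{OM} proposes dimension three as the next step. The argument of \cite{ADT} rests on the monotonicity of the switching function. In higher dimension this property is lost, singular arcs can be optimal, and extremals can switch arbitrarily often in a short time.

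We show that a single algebraic condition gives finiteness. Let $\LC_0$ be the ideal generated by the control fields, and let $\rk\LC_0$ be the largest rank on $\LC_0$ of the forms $\langle\lambda,[\cdot,\cdot]\rangle$. Classical linear systems have rank zero, the cylinder has rank two, and Fuller's system has rank four. For analytic systems with a polytope as control range, we prove the following.
\begin{itemize}
\item If $\rk\LC_0\leq2$, then $C(1+T)$ bang and singular arcs suffice to join the endpoints of any trajectory of duration $T$ in a given compact set, in the same time (Theorem \ref{main}). The Lie algebra may have infinite dimension, and no genericity or Legendre--Clebsch condition is assumed.
\item For an LCS of rank at most two, $C$ does not depend on a compact set (Corollary \ref{lcs}). This covers all groups of dimension at most three and all almost abelian groups $\R\ltimes_\theta\R^d$.
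\item If $\theta$ is not nilpotent, and $\theta$ and the drift have real spectrum, the number of arcs is bounded in terms of $d$ and the numbers of inputs and vertices alone (Theorem \ref{feld}).
\item The first conclusion holds for all time-varying systems modelled on a Lie algebra of analytic vector fields, in the sense of Section 4.3, if and only if that algebra has rank at most two (Theorem \ref{iff}).
\end{itemize}

Let us place these results among the earlier ones. For general analytic single-input systems, Sussmann obtained controls that are analytic on an open dense set \cite{Su86}. For generic ones, Boarotto and Sigalotti showed that the singularities are at worst iterated accumulations \cite{BS}. Sussmann proved finite bounds under a bracket condition that makes singular arcs unnecessary \cite{Su79}, and for analytic single-input systems in the plane \cite{Su87}. In dimension three there are local bounds under independence conditions on brackets \cite{ASi,Si}. Bounds are also known for particular invariant problems \cite{ALS,BC}, and two-dimensional coadjoint orbits are used to integrate invariant problems in \cite{Po,Sa}. There the Hamiltonian is conserved on the orbit. In our setting the reduced Hamiltonian depends on time and need not have a first integral, so the extremals cannot in general be integrated.

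We use o-minimality instead. If an optimal trajectory has many switches, a piece of it can be slid along a definable family of similar pieces. The derivative of this family is a Jacobi field that oscillates, and optimality allows only a bounded number of such oscillations. The second variation in the switching times is that of Agrachev and Gamkrelidze \cite{AG}. The analysis of double zeros of a switching function follows Kupka \cite{Ku}, and the use of stratifications to count switches goes back to Brunovsk\'y and Sussmann (see \cite{Su79}).

Section 2 introduces the rank, the linear control systems and the facts we need about definable sets. Section 3 proves the bound for problems whose Hamiltonian system reduces to a plane. Section 4 constructs this reduction, proves the main results and shows what happens in rank four.

\section{Preliminaries}

\subsection{Control systems and their rank}

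Let $X_0,\ldots,X_k$ be real analytic vector fields on an analytic manifold $M$, and let $\Omega\subset\R^k$ be a compact convex polytope with $m$ vertices. We consider
\[
\dot y=X_0(y)+\sum_{j=1}^ku_jX_j(y),\qquad u\in\Omega, \eqno(\Sigma)
\]
with measurable controls.

\begin{definition}
An arc of a control is an open interval on which it is analytic, has monotone components, and stays in the relative interior of one face of $\Omega$. The arc is bang if the face is a vertex and singular otherwise. A control has at most $N$ arcs if $N$ arcs cover its domain up to a finite set.
\end{definition}

We identify a vector field $X$ with the function $\lambda\mapsto\langle\lambda,X\rangle$ on $T^*M$. We write $\vec f$ for the Hamiltonian field of $f$ and put $\{f,g\}=\vec fg$, so that $\{X,Y\}=[X,Y]$.

\begin{definition}
The rank $\rk\fL$ of a Lie algebra $\fL$ of vector fields is the supremum, over $\lambda\in T^*M$, of the rank of the skew form $(X,Y)\mapsto\{X,Y\}(\lambda)$ on $\fL$. The zero-time ideal $\LC_0$ of $\Sigma$ is the ideal generated by $X_1,\ldots,X_k$ in the Lie algebra generated by $X_0,\ldots,X_k$.
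\end{definition}

The condition $\rk\fL\leq2$ is the vanishing of all Pfaffians of order four:
\begin{equation}\label{pf}
\{X,Y\}\{Z,Z'\}=\{X,Z\}\{Y,Z'\}-\{X,Z'\}\{Y,Z\},\qquad X,Y,Z,Z'\in\fL.
\end{equation}

\begin{example}
Consider a linear plant driven by a scalar nonlinear actuator,
\[
\dot t=1,\qquad\dot s=f(t,s,u),\qquad\dot y=A(t)y+g(t,s,u),\qquad s\in\R,\quad y\in\R^d,
\]
with $f,g$ affine in $u$. The elements of $\LC_0$ have the form $\alpha(t,s)\partial_s+\gamma(t,s)\cdot\partial_y$. Their Poisson brackets involve only the derivatives in $s$ and in its dual variable. Hence $\rk\LC_0\leq2$.
\end{example}

\subsection{Linear control systems on homogeneous spaces}

Let $G$ be a connected Lie group with algebra $\fg$. The system $\Sigma$ is an LCS on $G$ if $X_1,\ldots,X_k$ are left-invariant and the flow $\varphi_t$ of $X_0=\XC$ consists of automorphisms. Let $\DC$ be the derivation with $(d\varphi_t)_e=\rme^{t\DC}$. The solutions satisfy
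\begin{equation}\label{trans}
\phi(t,g,u)=\varphi_t(g)\,\phi(t,e,u).
\end{equation}
If $\varphi_t$ preserves a closed subgroup $H$, the system projects to an LCS on $H\backslash G$, and every trajectory of the projection lifts to $G$ with the same control.

On $G$, the ideal $\LC_0$ is the smallest $\DC$-invariant subalgebra of $\fg$ containing the control fields. Its rank is the largest dimension of its coadjoint orbits. This is at most two if $\dim G\leq3$. It is also at most two if $\fg$ has an abelian ideal of codimension one, since a skew form with an isotropic hyperplane has rank at most two.

The simply connected groups of the latter kind are the almost abelian groups $G_\theta=\R\ltimes_\theta\R^d$, where $\theta$ is a $d\times d$ matrix and $(s,y)(s',y')=(s+s',y+\rme^{s\theta}y')$. Their left-invariant fields are $(\alpha,\rme^{s\theta}\eta)$. If $\theta$ is not nilpotent, $\R^d$ is the nilradical, so it contains the image of every derivation. In that case
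\begin{equation}\label{drift}
\XC(s,y)=(0,Ay+\Lambda_s\xi),\qquad\Lambda_s=\int_0^s\rme^{r\theta}dr,\qquad A\theta=\theta A,
\end{equation}
where $A=\DC|_{\R^d}$ and $\xi\in\R^d$. The group of \cite{ADT} corresponds to $d=1$ and $\theta=1$.

\subsection{Definable sets}

\emph{Definable} means definable, with parameters, in the o-minimal structure $\R_{\mathrm{an},\exp}$. This structure is generated by the polynomials, the exponential and the restrictions of analytic functions to compact boxes. We use definable choice, the dimension theory of \cite{vdD}, and the following facts.
\begin{itemize}
\item[(D1)] Finitely many definable sets admit a compatible analytic cylindrical cell decomposition. If the sets vary in a definable family, so do the cells, and their number is bounded \cite{vdD,DM}. In particular, finite members of a definable family have bounded cardinality, and functions of one variable in such a family have boundedly many analytic monotone pieces.
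\item[(D2)] The Hausdorff limits of the members of a definable family of compact subsets of a fixed box form a definable family \cite{vdD2,LS}.
\item[(D3)] The exponential map is definable on the set of $d\times d$ matrices with real spectrum, as the Jordan form shows. So is $(s,A)\mapsto\int_0^s\rme^{rA}dr$ for such matrices, since it is a block of the exponential of a larger matrix with real spectrum.
\end{itemize}

For $P,P'\in\R^3$, write $P<P'$ if the inequality is strict in every coordinate.

\begin{lemma}\label{incr}
Let $S\subset\R^3$ vary in a definable family. If $S$ contains no definable $C^1$ path whose three derivatives are positive, then the length of the sequences $P_1<P_2<\cdots$ in $S$ is bounded by a constant that depends only on the family.
\end{lemma}

\begin{proof}
Decompose $S$ into cells so that each function defining a planar cell is constant or strictly monotone. It suffices to show that no cell contains two points $P<P'$.

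Suppose that one does. The projections of $P$ and $P'$ are joined in the planar cell by the graph of a continuous, strictly increasing definable function. This is clear if that cell is a graph. If it is the band between $\alpha<\alpha'$, let $\ell$ be the affine function through the two points and take $\min(\max(\ell,\alpha+\delta),\alpha'-\delta)$ with $\delta>0$ small. Here a boundary function can be active only if it is strictly increasing.

Lift this graph to a continuous definable path from $P$ to $P'$ in the cell. The third coordinate ends higher than it starts, so all three derivatives are positive on some subinterval. This contradicts the hypothesis.
\end{proof}

\section{Optimal trajectories with a planar reduction}

In this section the controls take values in the standard simplex $\Delta\subset\R^m$, which maps linearly onto $\Omega$. Every measurable control in $\Omega$ lifts to a measurable control in $\Delta$.

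Let $V_1,\ldots,V_m$ be analytic time-dependent fields on an open set $U\subset\R^n$. Suppose that some control steers $\dot y=\sum u_iV_i(t,y)$ from $y_0$ to $y_*$ on $[0,T]$. Fix analytic functions
\[
Z_j(y,\lambda)=\langle\lambda,Y_j(y)\rangle+\ell_j(y),\qquad j=1,\ldots,l,
\]
on $T^*U$. A \emph{perturbation} is a list $a=(c_1,\ldots,c_m,\pi_1,\ldots,\pi_l)$ of polynomials in $t$ of degree at most $3n+3$, with $|a|<1$ in the Euclidean norm of the coefficients. We maximize
\[
\PC(u,a)=-|y(T)-y_*|^2+\int_0^T\Big(\sum_iu_ic_i+\sum_j\pi_j\ell_j(y)\Big)dt
\]
subject to $\dot y=\sum_iu_iV_i+\sum_j\pi_jY_j$ and $y(0)=y_0$. We assume that all these trajectories stay in a compact subset of $U$. Put
\[
h_i=\langle\lambda,V_i(t,y)\rangle+\sum_j\pi_j(t)Z_j+c_i(t),\qquad H=\max_ih_i,
\]
and call $i$ \emph{active} at a point where $h_i=H$.

An optimal control exists by Filippov's theorem. By the maximum principle \cite{AS}, its trajectory lifts to a solution $\lambda(t)$ of the Hamiltonian system $\sum u_i(t)\vec h_i$ with terminal covector $-2(y(T)-y_*)$, and $u(t)$ is supported on the active indices for almost every $t$.

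\begin{definition}\label{red}
Given $\pi$ and $\lambda_0\in T^*_{y_0}U$, a planar reduction consists of an immersed analytic submanifold $O\subset T^*U$, an analytic map $w=(w_1,w_2)$ from $O$ to an open set $W\subset\R^2$, a positive analytic multiple $\omega$ of $dw_2\wedge dw_1$ on $W$, and a number $\varepsilon\geq0$, with the following properties.
\begin{itemize}
\item[\rm(R1)] The fields $\vec h_i$ are tangent to $O$. For every control, the Hamiltonian trajectory from $\lambda_0$ stays in $O$ on $[0,T]$.
\item[\rm(R2)] On $O$, each $h_i$ is the pull-back of an analytic function of $(t,w)$, still denoted by $h_i$. The map $w$ sends $\vec h_i$ to the Hamiltonian field of that function, defined by $df=\omega(\cdot,\vec f)$.
\item[\rm(R3)] The functions $w_1$ and $\varepsilon w_2$ are restrictions of linear combinations of the $Z_j$.
\item[\rm(R4)] Put $x=w_1+\varepsilon tw_2$. For any control, let $\Phi(t)$ be the linearized flow of $\sum u_i(t)\vec h_i$ on $W$ along the trajectory from $w(\lambda_0)$, with the control held fixed. Then
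\[
dx(\Phi(t)\eta)=\rho(t)\big(\eta_1+\beta(t)\eta_2\big),\qquad\rho>0,\quad\beta\mbox{ nondecreasing}.
\]
\end{itemize}
\end{definition}

These conditions do not involve $c$, and $w$ need not be a submersion. Condition (R4) says that the line $\ker dx$, transported back to time $0$, turns in one direction.

\begin{proposition}\label{core}
Consider a family of problems as above, described by finitely many real parameters, each having a planar reduction for all $\pi$ and $\lambda_0$. Suppose that $T$, $W$, $\omega$, $\varepsilon$, the reduced functions $h_i$ and the flows of the $\vec h_i$ in $W$ depend definably on the parameters, on $a$ and on $\lambda_0$. Then $y_*$ is reached at time $T$ by a control whose image in $\Omega$ has at most $N$ arcs, where $N$ depends only on the family and on $k$.
\end{proposition}

The rest of the section proves this proposition. \emph{Bounded} will mean bounded by a constant that depends only on the family.

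\subsection{The possible optimal trajectories}

On $(0,T)\times W$, put $L_i=\partial_t+\vec h_i$ and
\[
b_{ij}=L_i(h_i-h_j)=L_j(h_i-h_j)=-b_{ji}.
\]
Call $t\in(0,T)$ \emph{regular} if the following hold on $\{t\}\times W$, for all choices of distinct indices.
\begin{itemize}
\item[(G1)] None of the three systems
\[
h_i=h_j=h_k=h_{k'};\qquad h_i=h_j=h_k,\ b_{ij}=0;\qquad h_i=h_j,\ b_{ij}=L_ib_{ij}=0
\]
has a solution.
\item[(G2)] Each of the two systems $h_i=h_j=h_k$ and $h_i=h_j$, $b_{ij}=0$ has finitely many solutions.
\end{itemize}

\begin{lemma}\label{gen}
For almost every $a$ and for every $\lambda_0$, the number of irregular times is bounded.
\end{lemma}

\begin{proof}
Fix $\pi$. The fields $L_i$ do not depend on $c$. The functions $h_i-h_j$, $b_{ij}$ and $L_ib_{ij}$ depend on $c$ additively, through $c_i-c_j$ and its first two derivatives.

Fix also $t$ and $\lambda_0$, and consider the jet $(c,\dot c,\ddot c)(t)\in\R^{3m}$. If (G1) fails, three independent linear forms in the jet take a value in the image of a definable map $W\to\R^3$. If (G2) fails, two independent forms take a value over which a definable map $W\to\R^2$ has an infinite fiber. Such values form a set of dimension at most one. So the jets that make $t$ irregular form a definable set of dimension at most $3m-1$.

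Now fix $n+1$ distinct rational times and let $\lambda_0\in\R^n$ vary. The lists of jets that make all these times irregular for some $\lambda_0$ form a set of dimension at most $n+(n+1)(3m-1)<3m(n+1)$. By Hermite interpolation, the linear map sending $c$ to its list of jets is onto. Hence, for almost every $c$ and every $\lambda_0$, at most $n$ rational times are irregular. The set of irregular times is definable, so it is finite, and (D1) bounds it. Fubini's theorem completes the proof.
\end{proof}

The second derivatives of $\PC(u,\cdot)$ are bounded uniformly in $u$, so the function $\VC(a)=\max_u\PC(u,a)$ is semiconvex. By Alexandrov's theorem \cite{EG}, it has a second-order Taylor expansion almost everywhere. Thus, for almost every $a$ there is $K$ such that
\begin{equation}\label{alex}
\VC(a')\leq\VC(a)+d\VC(a)(a'-a)+K|a'-a|^2\qquad\mbox{for $a'$ near $a$}.
\end{equation}
We fix an $a$ that satisfies (\ref{alex}) and Lemma \ref{gen}, an optimal control $u$, its lift $\lambda(t)$, and the reduction at $\lambda_0=\lambda(0)$. We write $w(t)$ for $w(\lambda(t))$.

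Take an analytic cell decomposition of $\R^3$ in the coordinates $(t,x,w_2)$. We require it to be compatible with $(0,T)\times W$, the irregular times, the sets $\{h_i=H\}$, and the signs of all $b_{ij}$ and $L_kb_{ij}$. Its open intervals in $(0,T)$ will be called \emph{strips}. They are bounded in number and consist of regular times.

Let $\Gamma$ be the set where three indices are active, or where two indices $i,j$ are active and $b_{ij}=0$. By (G2), over each strip $\Gamma$ is a disjoint union of boundedly many analytic graphs $w=\gamma(t)$, which we call \emph{branches}. The active set and the above signs are constant along a branch.

\begin{lemma}\label{local}
On a strip, the optimal trajectory is a locally finite concatenation of bang arcs and of pieces of branches. On such a piece, $u$ equals an analytic function determined definably by the branch, with values in the relative interior of the face spanned by the active indices.
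\end{lemma}

\begin{proof}
Fix $t_0$ in the strip. Near $t_0$, only the indices active at $t_0$ are used. By (G1) there are at most three. If there is one, the control is bang.

\emph{Two active indices $i,j$.} Let $f(t)=(h_i-h_j)(t,w(t))$. Then $\dot f=b_{ij}$. We have $u_i=1$ where $f>0$ and $u_j=1$ where $f<0$. If $\dot f(t_0)\neq0$, there is a simple switch. Otherwise
\[
\ddot f=u_iA_i+u_jA_j,\qquad A_i=L_ib_{ij},\quad A_j=L_jb_{ij},
\]
where $A_i$ and $A_j$ are Lipschitz along the trajectory and nonzero by (G1). There are three cases.
\begin{itemize}
\item If $A_i$ and $A_j$ have the same sign, $t_0$ is an isolated zero of $f$.
\item If $A_i>0>A_j$, then $|f|$ is strictly convex wherever it is positive. So the zeros of $f$ near $t_0$ form an interval, possibly a point.
\item If $A_i<0<A_j$, put $E=\frac12\dot f^2-A_if^++A_jf^-$, where $f^\pm=\max(\pm f,0)$. Then $\dot E=-\dot A_if^++\dot A_jf^-$ almost everywhere, so $|\dot E|\leq CE$. Since $E(t_0)=0$, the function $f$ vanishes near $t_0$.
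\end{itemize}
On an interval of zeros the trajectory follows a branch, and $u_iA_i+u_jA_j=0$ determines $u$ in the interior of the edge.

\emph{Three active indices $1,2,3$.} Put $r_i=H-h_i\geq0$ along the trajectory. Almost everywhere, $\dot H=\dot h_k$ for every active $k$. By the skew symmetry of the Poisson bracket,
\[
\dot r_i=-\sum_ku_k(\dot h_i-\dot h_k)=-\sum_kb_{ik}u_k.
\]
By (G1), $b_{ik}\neq0$ for $i\neq k$. After relabelling there are two cases.
\begin{itemize}
\item If $b_{12},b_{13},b_{23}>0$, then $r_1$ is nonincreasing. It therefore vanishes after $t_0$, which forces $u_1=1$ there. In the same way, $u_3=1$ before $t_0$.
\item If $\nu=(b_{23},b_{31},b_{12})$ has positive entries, it spans the kernel of $(b_{ik})$. The function $E=\sum\nu_ir_i$ satisfies $\dot E=\sum\dot\nu_ir_i$, so it vanishes near $t_0$. The trajectory follows a branch and $u=\nu/\sum\nu_i$.
\end{itemize}
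\end{proof}

In the rest of this section, a \emph{singular arc} is a maximal piece of a branch, and a \emph{junction} is a time in a strip at which two arcs meet. Two singular arcs are never adjacent, and $u$ jumps at every junction.

\subsection{Conjugate intervals}

Consider any trajectory in $W$, on a compact interval, whose control is piecewise analytic with interior junctions $t_1<\cdots<t_r$. At $t_k$, let $u^-$ and $u^+$ be the analytic continuations of the control from the left and from the right. Put
\[
h^\pm=\sum_iu_i^\pm(t)h_i,\qquad f_k=h^--h^+,\qquad\kappa_k=-(\partial_t+\vec h^\pm)f_k\,\big|_{(t_k,w(t_k))}.
\]
Both signs give the same $\kappa_k$. We call the trajectory a \emph{chain} if $f_k(t_k,w(t_k))=0$ for all $k$. The optimal trajectory is a chain on each compact subinterval of a strip whose ends are not junctions. There $\kappa_k\geq0$, because $f_k\geq0$ just before $t_k$.

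A \emph{Jacobi field} along a chain consists of numbers $\tau_k$ and a solution $J$ of the linearized equation on each arc, such that
\begin{equation}\label{jac}
J(t_k^+)=J(t_k^-)+\tau_k\vec f_k,\qquad df_k(J(t_k^-))=\kappa_k\tau_k.
\end{equation}
The derivative of a $C^1$ family of chains with the same controls on their arcs is a Jacobi field, in which $\tau_k$ is the derivative of $t_k$. We write $\chi(t)=dx(J(t))$.

\begin{definition}
A chain is conjugate if it has a Jacobi field and times $s_1<s_2<s_3$ such that, for some choice of one-sided limits, one of the following holds:
\begin{itemize}
\item[\rm(I)] $\chi(s_1)=\chi(s_3)=0$, and $s_2$ is a junction $t_k$ with $\tau_k\neq0$;
\item[\rm(II)] $\chi(s_1),\chi(s_2),\chi(s_3)$ are nonzero and alternate in sign.
\end{itemize}
\end{definition}

\begin{lemma}\label{index}
The optimal trajectory has at most $2n+4$ pairwise disjoint conjugate intervals.
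\end{lemma}

\begin{proof}
We transport vectors to time $0$ by $\Phi(t)^{-1}$, which preserves $\omega$. Then $J$ becomes a piecewise constant function $\eta$ with jumps $\tau_k\xi_k$, where $\xi_k=\Phi(t_k)^{-1}\vec f_k$. The second equation in (\ref{jac}) reads $\omega(\eta(t_k^-),\xi_k)=\kappa_k\tau_k$. By (R4), $\chi(t)=0$ exactly when $\eta$ is a multiple of $z(t)=(-\beta(t),1)$. Moreover,
\begin{equation}\label{zz}
\omega(z(s),z(t))=\omega_0\,(\beta(s)-\beta(t)),\qquad\omega_0>0.
\end{equation}

\emph{Step 1: bumps.} Take a conjugate interval, and insert at each junction the segment from $\eta(t_k^-)$ to $\eta(t_k^+)$. Along the resulting path $\chi$ is continuous, and it is affine on each inserted segment. Unless we are in case (I) with $\chi\equiv0$ between $s_1$ and $s_3$, there is a subpath on which $\chi$ vanishes exactly at the two ends. Such a subpath is not contained in one segment. In the remaining case, we keep only the jump at $s_2$.

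We obtain a piecewise constant function on an interval $[s,s']$, with jumps allowed at the ends, which we call a \emph{bump}. Its initial and final values are multiples of $z(s)$ and $z(s')$, and it is of one of two kinds:
\begin{itemize}
\item[(a)] $s<s'$, and $\chi$ is nonzero and of constant sign on $(s,s')$;
\item[(b)] $s=s'$ is a junction with $\tau_k\neq0$.
\end{itemize}
At the ends, a jump $\tau_k\xi_k$ may have been shortened to $\vartheta\tau_k\xi_k$ with $0\leq\vartheta\leq1$. Since $\vartheta\kappa_k\tau_k^2\geq\kappa_k(\vartheta\tau_k)^2$, all the jumps of a bump, denoted again by $\tau_k\xi_k$, satisfy
\begin{equation}\label{sub}
\omega(\eta(t_k^-),\tau_k\xi_k)\geq\kappa_k\tau_k^2.
\end{equation}
This inequality persists when the bump is multiplied by a real number.

\emph{Step 2: the second variation.} Given finitely many numbers $\tau_k$, let $u^\sigma$ be obtained from $u$ by moving each junction $t_k$ to $t_k+\sigma\tau_k$. By Lemma \ref{local}, this control is admissible for small $\sigma$ of either sign. The function $\PC(u^\sigma,a')$ is smooth in $(\sigma,a')$. Let $\lambda^\sigma$ be the Hamiltonian lift of the trajectory $y^\sigma$, with terminal covector $-2(y^\sigma(T)-y_*)$. The first variation formulas are
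\begin{equation}\label{first}
\partial_\sigma\PC=\sum_k\tau_k\,f_k(t,\lambda^\sigma(t))\big|_{t=t_k+\sigma\tau_k},\qquad
\partial_a\PC=\int_0^T\sum_iu_i^\sigma\,\partial_ah_i(t,\lambda^\sigma(t))\,dt.
\end{equation}
Impose on $\tau$ the $n+2$ linear conditions
\begin{equation}\label{cond}
\partial_\sigma y^\sigma(T)|_{\sigma=0}=0,\qquad\sum_k\tau_k\xi_k=0.
\end{equation}
Then $\partial_\sigma\lambda^\sigma|_{\sigma=0}$ vanishes at $T$. It solves the linearized equation and has jumps $\tau_k\vec f_k$, so it is tangent to $O$ by (R1). By (R2), its projection to $W$ is $\Phi(t)\bar\eta(t)$, where $\bar\eta(t)=\sum_{t_k<t}\tau_k\xi_k$. Differentiating (\ref{first}) gives
\[
Q:=\partial_\sigma^2\PC|_{\sigma=0}=\sum_k\big(\omega(\bar\eta(t_k^-),\tau_k\xi_k)-\kappa_k\tau_k^2\big).
\]
By (\ref{alex}), the function $\PC(u^\sigma,a')-d\VC(a)(a'-a)-K|a'-a|^2$ has a local maximum at $(0,a)$. Its Hessian is therefore negative semidefinite, and
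\begin{equation}\label{null}
Q\geq0\quad\Longrightarrow\quad Q=0\ \mbox{ and }\ \partial_\sigma\partial_a\PC=0\ \mbox{ at }(0,a).
\end{equation}

\emph{Step 3: combining bumps.} If there are $2n+5$ disjoint conjugate intervals, there are $n+3$ disjoint bumps of the same kind. Multiply them by numbers, not all zero, so that their jumps together satisfy (\ref{cond}).

Let $[s_{2i-1},s_{2i}]$ be their intervals, in increasing order. Let $-\zeta_{2i-1}$ and $\zeta_{2i}$ be their initial and final values, and write
\[
\zeta_j=\mu_jz(s_j),\qquad S_j=\zeta_1+\cdots+\zeta_j,\qquad M_j=\mu_1+\cdots+\mu_j.
\]
The last $S_j$ and $M_j$ vanish by (\ref{cond}). On the $i$th interval, $\bar\eta$ equals the bump plus $S_{2i-1}$, and it equals $S_{2i}$ between that interval and the next. By (\ref{sub}) and (\ref{zz}),
\[
Q\geq\sum_i\omega(S_{2i-1},\zeta_{2i-1}+\zeta_{2i})=\sum_{j<j'}\omega(\zeta_j,\zeta_{j'})=\omega_0\sum_j\big(\beta(s_{j+1})-\beta(s_j)\big)M_j^2\geq0.
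\]
So (\ref{null}) applies, and every term of the last sum vanishes. Thus $M_j\beta$ is constant on $[s_j,s_{j+1}]$. By induction on $j$, we get $S_j=M_jz(t)$ on that interval. Consequently, $\bar\chi=dx(\Phi\bar\eta)$ equals the function $\chi$ of each rescaled bump on its interval, and vanishes elsewhere.

If the bumps are of kind (a), choose a polynomial $p$ of degree at most $n+2$ that has the sign of $\bar\chi$ on each interval where $\bar\chi\neq0$. By (R3), some direction in the space of perturbations adds $p(t)x$ to every $h_i$ on $O$. In this direction, (\ref{first}) gives
\[
\partial_\sigma\partial_a\PC=\int_0^Tp\,\bar\chi\,dt>0.
\]
If the bumps are of kind (b), then in a direction $\tilde c$ of the variable $c$ we have
\[
\partial_\sigma\partial_a\PC=\sum_k\tau_k\,\langle\tilde c(t_k),u^-(t_k)-u^+(t_k)\rangle.
\]
This sum involves $n+3$ junctions, and $u$ jumps at each of them. By interpolation, it is nonzero for some $\tilde c$. Both cases contradict (\ref{null}).
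\end{proof}

\subsection{Counting the junctions}

We now show that many junctions would produce many conjugate intervals.

\begin{lemma}\label{bang}
If $u$ is bang-bang on a subinterval of a strip, the number of its junctions there is bounded.
\end{lemma}

\begin{proof}
Over the strip, the cell decomposition divides the $(t,x)$-plane into open cells, separated by a bounded number $R$ of analytic curves $x=\psi(t)$.

\emph{Step 1: inside an open cell.} Suppose that $(t,x(t))$ stays in one open planar cell. No point of $\Gamma$ lies over this cell. So at a junction exactly two indices $i,j$ are active, and we may assume $b_{ij}>0$. The cell of $\R^3$ containing this point is not open, and hence is a graph over the planar cell. The active set and the sign of $b_{ij}$ are constant on it.

Whenever the trajectory meets this graph, its active set changes from $\{j\}$ to $\{i\}$. The active set is also constant on each of the two adjacent bands. Therefore all the crossings go in the same direction. The graph separates the cylinder over the planar cell, so it is met at most once. Thus there are at most $N_0$ junctions, where $N_0$ is the number of cells.

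\emph{Step 2: marked chains.} Put $N_1=(N_0+2)(7R+1)$, and take a run of $N_1$ consecutive junctions. Cut it into blocks of $N_0+2$. By Step 1, the closed interval spanned by the first $N_0+1$ junctions of each block contains a zero of $e=x-\psi$, for one of the curves $\psi$. Eight of these zeros, $z_1<\cdots<z_8$, belong to the same curve, and a junction lies strictly between $z_4$ and $z_5$.

We claim that there are \emph{marks} $s_1<s_2<s_3$ in $[z_1,z_8]$ such that, for suitable one-sided derivatives, one of the following holds:
\begin{itemize}
\item[(I$'$)] $e=\dot e=0$ at $s_1$ and $s_3$, and $s_2$ is a junction;
\item[(II$'$)] $e=0$ at the three marks, and the values of $\dot e$ there are nonzero and alternate in sign.
\end{itemize}
Indeed, (I$'$) holds if both $[z_1,z_4]$ and $[z_5,z_8]$ contain a zero at which a one-sided derivative vanishes. Otherwise, one of these intervals contains no such zero. The zeros in it are then isolated, and we take four consecutive ones, $r_1<r_2<r_3<r_4$. The numbers $\dot e(r_1^+)$ and $\dot e(r_2^-)$ have opposite signs, and so do $\dot e(r_3^+)$ and $\dot e(r_4^-)$. One of the last two gives (II$'$).

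\emph{Step 3: sliding.} Consider all bang-bang chains over the strip, optimal or not, with at most $N_1$ junctions and with interior marks satisfying (I$'$) or (II$'$) for some curve $\psi$. They form a definable family, because the flows of the $\vec h_i$ and their derivatives are definable. For the same reason, being conjugate is a definable property. Let $S\subset\R^3$ be the set of triples of marks of those chains that are not conjugate.

Suppose that $S$ contains a definable path with $s_1',s_2',s_3'>0$. By definable choice, it lifts to a family of nonconjugate marked chains. After restricting the parameter, the family is $C^1$ and all its discrete data are constant, including the arc to which each mark is attached. Its derivative is a Jacobi field. Differentiating $e=0$ at a mark gives
\[
\chi(s_i)=-\dot e(s_i)\,s_i'.
\]
Thus (II$'$) implies (II). Likewise (I$'$) implies (I), since the junction $s_2$ moves with velocity $s_2'>0$. This is a contradiction, so Lemma \ref{incr} applies to $S$.

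Disjoint runs of the optimal trajectory give chains on disjoint intervals, and their triples of marks form an increasing sequence. By Lemma \ref{incr}, all but a bounded number of these chains are conjugate. Lemma \ref{index} now bounds the number of runs.
\end{proof}

\begin{lemma}\label{sing}
The number of singular arcs in a strip is bounded.
\end{lemma}

\begin{proof}
Two consecutive singular arcs, on branches $\gamma$ and $\tilde\gamma$, are joined by bang arcs with junctions $t_1<\cdots<t_r$. By Lemma \ref{bang}, $r$ is bounded. So there are boundedly many choices for the two branches and the list of bang indices.

Fix one choice. Consider the increasing tuples $(t_1,\ldots,t_r)$ in the strip for which the bang concatenation starting at $\gamma(t_1)$ stays in $W$, satisfies $f_k=0$ for $1<k<r$, and ends at $\tilde\gamma(t_r)$. This set is definable, so it has boundedly many isolated points.

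Suppose that a tuple of the optimal trajectory is not isolated. A limit of normalized secants is then a vector $\tau\neq0$ that satisfies the linearized equations. It defines a field $J$ that vanishes before $t_1$ and after $t_r$, has jumps $\tau_k\vec f_k$, and satisfies (\ref{jac}) for $1<k<r$.

The active set is constant along each branch. Hence $f_1$ vanishes along $\gamma$ and $f_r$ vanishes along $\tilde\gamma$, so $\kappa_1=\kappa_r=0$. Also $df_r(J(t_r^-))=df_r(J(t_r^+))=0$. Therefore (\ref{jac}) holds at $t_1$ and $t_r$ as well, and a small interval around $[t_1,t_r]$ is conjugate of type (I). These intervals can be chosen disjoint, and Lemma \ref{index} bounds their number.
\end{proof}

\noindent{\bf Proof of Proposition \ref{core}:}
By Lemmas \ref{local}, \ref{bang} and \ref{sing}, for almost every $a$ the optimal controls belong to one definable family of functions. We rescale time so that their graphs lie in $[0,1]\times\Delta$.

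Take such perturbations $a^\nu\to0$, with optimal controls $u^\nu$. Since $\VC(a^\nu)\to\VC(0)=0$, the endpoints tend to $y_*$. The components of $u^\nu$ have boundedly many monotone pieces. After passing to a subsequence, the breakpoints converge, $u^\nu$ converges pointwise to a control $u$ by Helly's theorem, and the closures of the graphs converge to a compact set $F$. The control $u$ steers the unperturbed system to $y_*$.

For all but countably many $t$, the fiber of $F$ over $t$ is $\{u(t)\}$. By (D2), $F$ belongs to a fixed definable family. Hence $u$ agrees almost everywhere with a member of a fixed definable family of functions. The same is true of its image in $\Omega$, with the vertices of $\Omega$ as further parameters. Now (D1) bounds the number of arcs. \hspace*{\fill}$\Box$

\section{The main results}

We first construct planar reductions for systems of rank at most two. We then state the main results and show that the bound on the rank is optimal.

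\subsection{A reduction to the plane}

\begin{proposition}\label{loc}
Suppose that $\rk\LC_0\leq2$. Every $\bar y\in M$ has a neighborhood $U'$ and constants $T_0,N>0$ with the following property. Any point reached from a point of $U'$ at a time $T\leq T_0$ is reached from that point, at the same time, by a control with at most $N$ arcs.
\end{proposition}

\begin{proof}
Work in coordinates near $\bar y$, and let $F_1,\ldots,F_m$ be the fields of $\Sigma$ at the vertices of $\Omega$. Pulling back by the flow of $X_0$ turns the system into $\dot y=\sum u_iV_i(t,y)$, where
\[
V_i(t)=\sum_{j\geq0}\frac{t^j}{j!}(\operatorname{ad}X_0)^j(F_i-X_0).
\]
The series converges near $(0,\bar y)$, with all its derivatives, and its coefficients lie in $\LC_0$.

\emph{Step 1: uniform estimates.} The ring of analytic germs at $\bar y$ is Noetherian. So there are $Z_1,\ldots,Z_l\in\LC_0$ whose brackets $[Z_j,Z_k]$ generate the same module as $[\LC_0,\LC_0]$. We use these $Z_j$ for the perturbations.

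Let $\FC$ consist of the $Z_j$ and the fields $V_i(t)$ with $t$ small. For $X,Y\in\FC$, the fields $[X,Y]$, $[X,[Z_j,Z_k]]$ and $[Z_j,[X,Z_k]]$ depend analytically on at most two time parameters. All their Taylor coefficients in these parameters lie in the module above. By Krull's intersection theorem, they are combinations of the $[Z_j,Z_k]$ with coefficients analytic in the point and the parameters. Put $B=\max_{j,k}|\{Z_j,Z_k\}|$. Over a small neighborhood $U$ of $\bar y$ we obtain
\begin{equation}\label{est}
|\{X,Y\}|+|\{X,\{Z_j,Z_k\}\}|+|\{Z_j,\{X,Z_k\}\}|\leq CB,\qquad X,Y\in\FC.
\end{equation}

Fix a neighborhood $U'\Subset U$ of $\bar y$ and a covector $\lambda_0$ over $U'$, and put $B_0=B(\lambda_0)$. By (\ref{est}) and Gronwall's inequality, there is $r>0$, independent of $\lambda_0$, with the following property. Along the flows of the $\vec Z_j$ and of the $\sum u_i\vec h_i$, for a total time at most $2r$, the base point stays in $U$ and each $\{Z_j,Z_k\}$ changes by at most $B_0/2$.

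Let $\tilde O\subset T^*U$ be the orbit of $\lambda_0$ under the Hamiltonian fields of $\FC$. By the analytic orbit theorem \cite{AS}, it is an immersed analytic submanifold, whose tangent spaces are spanned by the $\vec X$ with $X\in\mathrm{Lie}(\FC)$. The identity (\ref{pf}) passes to limits, so it holds on $\mathrm{Lie}(\FC)$.

If $B_0=0$, then $B=0$ on $\tilde O$ by Gronwall's inequality, and (\ref{est}) shows that every element of $\FC$ is constant on $\tilde O$. Then $O=\tilde O$, $W=\R^2$, $w\equiv0$ and $\varepsilon=0$ give a planar reduction, whose reduced functions are $h_i(t,\lambda_0)$. From now on, assume that $B_0>0$.

\emph{Step 2: the plane.} Let $(w_1,w_2)$ be the first pair among the $Z_j$ for which $\{w_2,w_1\}(\lambda_0)=B_0$. Define
\[
\iota(s_1,s_2)=\rme^{s_1\vec w_1}\rme^{s_2\vec w_2}\lambda_0,\qquad|s_1|,|s_2|<r.
\]
The function $w_1\circ\iota$ depends only on $s_2$, with derivative at least $B_0/2$. The function $w_2\circ\iota$ equals $w_2(\lambda_0)$ when $s_1=0$, and its derivative in $s_1$ is at most $-B_0/2$. Hence $w\circ\iota$ is a diffeomorphism onto its image. This image contains the open square $W$ with center $w(\lambda_0)$ and side $rB_0$.

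Let $O$ be the component of $\lambda_0$ in $\tilde O\cap w^{-1}(W)$. Near $\lambda_0$, the map $w$ is a submersion on $O$. By (\ref{pf}), for every $X\in\mathrm{Lie}(\FC)$ the form $dX$ is a combination of $dw_1$ and $dw_2$ there. Therefore
\[
X=\hat X\circ w,\qquad\hat X=X\circ\iota\circ(w\circ\iota)^{-1},
\]
near $\lambda_0$, and on all of $O$ by analyticity. In particular, $\{w_2,w_1\}$ is a function of $w$, bounded below by $B_0/2$. Thus (R2) holds with $\omega=dw_2\wedge dw_1/\{w_2,w_1\}$, and (R3) is clear. By (\ref{est}), $|\dot w|\leq C'B_0$ along the trajectories from $\lambda_0$. So (R1) holds for a small $T_0$ that is independent of $\lambda_0$.

\emph{Step 3: condition (R4).} Let $h=\sum u_ih_i$. The Jacobian matrix $\mathsf A(t)$ of the reduced field has entries $\pm\{w_j,\{h,w_k\}\}/\{w_2,w_1\}$. By (\ref{est}), its norm along the trajectory is at most a uniform constant $C_1$. Take $\varepsilon=2C_1$. Decrease $T_0$ so that $\varepsilon T_0\leq1$ and the first entry $\rho$ of $(1,\varepsilon t)\Phi(t)$ is positive. With the row vector $v=(1,\varepsilon t)$ we have $v\Phi=\rho\,(1,\beta)$, and
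\[
\rho^2\dot\beta=\det\Phi\cdot\det\begin{pmatrix}v\\ (0,\varepsilon)+v\mathsf A\end{pmatrix}\geq\det\Phi\cdot(\varepsilon-2C_1)=0.
\]

\emph{Step 4: definability.} The map $\iota$ and the flows of the $\vec h_i$ on $T^*U$ are linear in the covector and are restricted analytic functions of the other variables. A reduced flow is obtained by lifting with $\iota\circ(w\circ\iota)^{-1}$, applying the flow on $T^*U$, and projecting by $w$. Hence all the reduced data depend definably on $T$, $y_0$, $a$ and $\lambda_0$. Proposition \ref{core} completes the proof.
\end{proof}

\subsection{Minimal-time trajectories and their number of arcs}

\begin{theorem}\label{main}
Let $\Sigma$ be a real analytic control-affine system whose control range is a compact convex polytope, and suppose that $\rk\LC_0\leq2$. For every compact set $K\subset M$ there is a constant $C$ with the following property. If a trajectory contained in $K$ joins $P_0$ to $P_1$ in time $T$, then a control with at most $C(1+T)$ arcs joins $P_0$ to $P_1$ in the same time.
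\end{theorem}

\begin{proof}
Cover $K$ by finitely many neighborhoods given by Proposition \ref{loc}, and let $T_0$ be the least of their times. Divide $[0,T]$ into at most $1+T/T_0$ intervals of length at most $T_0$, and replace the control on each of them.
\end{proof}

\begin{corollary}\label{lcs}
Consider an LCS with polytope control range on a connected Lie group $G$, and suppose that the coadjoint orbits of $\LC_0$ have dimension at most two. This holds for every LCS if $\dim G\leq3$ or if $\fg$ has an abelian ideal of codimension one. Then there is a constant $C$ such that, on $G$ and on every homogeneous space to which the system projects, any two points joined in time $T$ are joined in that time by a control with at most $C(1+T)$ arcs.

In particular, whenever $P_1$ is reachable from $P_0$, some minimal-time trajectory from $P_0$ to $P_1$ has at most $C(1+T_{\min})$ arcs, where $T_{\min}$ is the minimal time.
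\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to the compact set of points reached from $e$ in time at most one. By (\ref{trans}), two controls of equal duration that have the same endpoint from $e$ have the same endpoint from every point of $G$, and hence from every point of $H\backslash G$. Now divide $[0,T]$ into intervals of length at most one. The minimal time is attained by Filippov's theorem.
\end{proof}

Linear growth in $T$ already occurs for the harmonic oscillator, and \cite{DOM} studies it for classical linear systems. On almost abelian groups, real spectrum removes the dependence on $T$.

\begin{theorem}\label{feld}
For all $d,k,m$ there is $N=N(d,k,m)$ with the following property. Consider an LCS on $G_\theta=\R\ltimes_\theta\R^d$, or on one of its homogeneous spaces, with $k$ inputs and a control polytope with $m$ vertices. Suppose that $\theta$ is not nilpotent, and that $\theta$ and $\DC$ have real spectrum. Then any two points joined in time $T$ are joined in that time by a control with at most $N$ arcs. In particular, every reachable point is reached in minimal time with at most $N$ arcs.
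\end{theorem}

\begin{proof}
It suffices to work on $G_\theta$. By (\ref{drift}), after replacing $y$ by $\rme^{-tA}y$, the fields at the vertices become
\[
V_i=\big(\alpha_i,\ \rme^{-tA}(\Lambda_s\xi+\rme^{s\theta}\eta_i)\big).
\]
Take the single function $Z_1=s$, which is a running cost. With covector $(p,q)$,
\[
h_i=\alpha_ip+\langle q,\rme^{-tA}(\Lambda_s\xi+\rme^{s\theta}\eta_i)\rangle+\pi_1(t)s+c_i(t).
\]
These functions do not depend on $y$, so $q$ is constant. Take
\[
O=\{q=q_0\},\qquad w=(s,p),\qquad W=\R^2,\qquad\omega=dp\wedge ds,\qquad\varepsilon=0.
\]
Conditions (R1)--(R3) are immediate. Since $\dot s$ does not depend on the state, (R4) holds with $\rho=1$ and $\beta=0$, for every $T$.

Along the flow of $\vec h_i$ we have $s(t)=s_0+\alpha_it$ and
\[
\dot p=-\big\langle q,\rme^{s_0\theta}\rme^{t(\alpha_i\theta-A)}(\xi+\theta\eta_i)\big\rangle-\pi_1(t).
\]
The matrices $A$ and $\theta$ commute and have real spectrum, so $\alpha_i\theta-A$ has real spectrum. By (D3), the functions $h_i$ and their flows are definable jointly in $T$, $a$, $\lambda_0$ and all the coefficients of the system. Proposition \ref{core} therefore applies to the family of all these systems at once.
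\end{proof}

The proof uses the hypothesis that $\theta$ is not nilpotent only through (\ref{drift}). The spectral hypotheses hold automatically when $d=1$, so the theorem covers every LCS with polytope range on the group of \cite{ADT}.

On the cylinder of \cite{ADT}, the zero control is never time-optimal. One dimension higher, singular arcs can no longer be avoided.

\begin{example}
After a linear change of the coordinates $y$, the system
\[
\dot s=u\in[-1,1],\qquad\dot y_1=\rme^s-1,\qquad\dot y_2=(\rme^s-1)^2
\]
is an LCS on $G_\theta$ with $\theta=\mathrm{diag}(1,2)$. Take $s_0\neq0$ and $v=\rme^{s_0}-1$. Every trajectory from $(s_0,0,0)$ satisfies $y_1(t)^2\leq t\,y_2(t)$, with equality only if $s$ is constant. So the minimal time to reach $(s_0,Tv,Tv^2)$ is $T$, and $u\equiv0$ is the only optimal control.
\end{example}

\subsection{Rank four and Fuller's problem}

Fuller's problem is to minimize $\int_0^\infty v^2dt$ subject to $\ddot v=u\in[-1,1]$. For nonzero initial data it has a unique optimal control $u_F$. This control reaches the origin in finite time, after infinitely many switches between $1$ and $-1$ \cite[Chapter 2]{ZB}. By scaling, we can choose the initial data so that this time is less than one.

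\begin{example}
For the system $\dot v=v_1$, $\dot v_1=u$, $\dot z=v^2$ on $\R^3$, the ideal $\LC_0$ is spanned by $\partial_v$, $\partial_{v_1}$, $v\partial_z$, $v_1\partial_z$ and $\partial_z$. This is the Heisenberg algebra of dimension five, which has rank four (compare \cite{LZ}). It acts transitively, and the drift normalizes it and vanishes at the origin. So the system is an LCS on a homogeneous space of that Heisenberg group. Every control joining the endpoints of the trajectory of $u_F$ solves Fuller's problem, and therefore chatters.
\end{example}

This obstruction is present in every algebra of rank greater than two. Let $\fL$ be a Lie algebra of analytic vector fields on $M$. We say that a system on $M\times\R^p\times\R^q$ is \emph{modelled on} $\fL$ if it has the form
\[
\dot y=\sum_ju_jY_j(r,y),\qquad\dot\mu=\sum_ju_jc_j(r),\qquad\dot r=R(r),\qquad u\in\Omega.
\]
Here $c_j$ and $R$ are analytic, and each $Y_j(r,\cdot)$ is a finite combination of elements of $\fL$ with coefficients analytic in $r$. The variable $r$ accounts for time and parameters, and $\mu$ for running costs.

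\begin{theorem}\label{iff}
The conclusion of Theorem \ref{main} holds for every system modelled on $\fL$ if and only if $\rk\fL\leq2$. If $\rk\fL>2$, it already fails for a system with one input.
\end{theorem}

\begin{proof}
The zero-time ideal of a modelled system consists of fields $Y(r,y)+c(r)\cdot\partial_\mu$ of the above kind. Their brackets are computed in $\fL$ with $r$ fixed. So its rank is at most $\rk\fL$, and Theorem \ref{main} gives one implication.

Conversely, suppose that the form associated with some $\lambda\in T^*_{\bar y}M$ has rank at least four. Then we can choose $Y_0,\ldots,Y_3\in\fL$ such that $Y(t)=\sum t^jY_j$ satisfies
\[
\langle\lambda,[Y(s),Y(t)]\rangle=(t-s)^3.
\]
Indeed, this prescribes a nondegenerate skew form on the four fields. Consider the modelled system
\[
\dot y=\delta\,u\,Y(t,y),\qquad\dot\mu_j=t^ju\quad(0\leq j\leq3),\qquad\dot t=1,\qquad\dot\delta=0,
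\]
with $|u|\leq1$. Start at $y=\bar y$, $\mu=0$, $t=0$, with $\delta>0$ small. The trajectories of $u_F$ on $[0,1]$ lie in one compact set. If the conclusion of Theorem \ref{main} holds, there are controls $u^\delta$, with a number of arcs bounded independently of $\delta$, that have the same endpoints as $u_F$. In particular, they have the same four moments $\mu_j(1)$.

Take a function $\varphi$ with $d\varphi(\bar y)=\lambda$. Uniformly in the control,
\[
\varphi(y(1))=\varphi(\bar y)+\delta\int_0^1u(t)Y(t)\varphi(\bar y)\,dt+\delta^2\iint_{s<t}u(s)u(t)Y(s)Y(t)\varphi(\bar y)\,ds\,dt+O(\delta^3).
\]
The first integral and the symmetric part of the second depend only on the moments. The skew part of the second is $\frac12I(u)$, where
\[
I(u)=\iint_{0<s<t<1}(t-s)^3u(s)u(t)\,ds\,dt.
\]
Hence $I(u^\delta)=I(u_F)+O(\delta)$. By Helly's theorem, a sequence of the $u^\delta$ with $\delta\to0$ converges to a piecewise monotone control $u$. It has the same moments as $u_F$, and $I(u)=I(u_F)$.

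Let $U_j$ be the $j$th primitive of $u$ starting at $0$. The numbers $U_1(1),\ldots,U_4(1)$ are determined by the moments, and integration by parts gives
\[
\tfrac16I(u)=U_1(1)U_4(1)-U_2(1)U_3(1)+\int_0^1U_2^2\,dt.
\]
The solution of $\ddot v=u$ is $U_2$ plus a fixed affine function. So $v(1)$, $\dot v(1)$ and $\int_0^1v^2dt$ are determined by the moments and $I(u)$. It follows that $u$, extended by zero, solves Fuller's problem. By uniqueness, $u=u_F$ almost everywhere. This is impossible, because $u$ is piecewise monotone.
\end{proof}

\begin{remark}
The results provide one minimal-time control with boundedly many arcs. When the optimal control is not unique, others may be irregular. The constants come from o-minimality and are not explicit. Theorem \ref{iff} concerns the whole class of systems modelled on an algebra, and an individual system of rank four may still satisfy the bound. In particular, we do not decide whether chattering can be unavoidable for an LCS on a four-dimensional group with open coadjoint orbits.
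\end{remark}

\end{document}
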